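# The Price of Disjointness: Limits of Change Detection by Bregman Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change detectors that stop when confidence sets computed on different segments of the data fail to intersect, such as the regularized likelihood ratio test of Chowdhury, Saux, Maillard and Gopalan. We determine how far better confidence sets can improve such a test. Consider a $d$-dimensional Gaussian family, with $\nu$ observations before the change and $m$ after it. We show that every choice of sets leaves a convex blind spot carrying half the mass of $\mathcal N(0,2(\nu m)^{-1/2}\mathrm{Id})$. In particular, some change of Bregman divergence at least $(d-1)/\sqrt{\nu m}$ is missed, and the leading constant is sharp. At polynomially small error levels, the bound covers scans over pairs of sets of any shape, and intersections of any number of convex sets, computed from segment means. Three nonconvex sets escape it and can shorten the detection delay by a factor of order $d/\log d$. For a single split, the lower bound extends asymptotically to every exponential family.

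## 1 Introduction

Confidence sets give a convenient route to sequential change detection. If the parameter never changes, all the sets contain it with high probability, so an empty intersection is evidence of a change. This controls false alarms without requiring the pre-change parameter to be known.

Chowdhury et al. (2023) develop this idea for generic exponential families. Their regularized generalized likelihood ratio (GLR) test stops at the first time $t$ at which, for some $s<t$, the Bregman confidence sets of $X_1,\dots,X_s$ and $X_{s+1},\dots,X_t$ are disjoint. They observe that the test is conservative. Following the terminology of Maillard (2019), they suggest replacing this *disjoint* construction by a *joint* one, and leave that to future work. Shekhar and Ramdas (2023a,b) give related reductions that intersect many confidence sets.

The loss could lie in the particular sets, through their information gain, their union bound or their shape. It could also lie in the act of intersecting them. For the usual intervals in one dimension, the overlap test is known to lose a constant factor (Schenker and Gentleman, 2001; Maghsoodloo and Huang, 2010). In this work, we show that in dimension $d$ the loss can be polynomial in $d$, whatever the sets.

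**Outline and contributions.** Section 2 introduces the detectors and a coupling of the two samples. Section 3.1 states the main lower bound (Theorem 4) and a variant for fixed error levels (Theorem 5). Section 3.2 treats generic exponential families, categorical distributions and arbitrary classes of changes. Section 3.3 proves the main result. In Section 4, we match the bound with two Bregman balls and break it with three Bregman shells.

## 2 Exponential Families and Confidence-Set Detectors

**Exponential families.** We consider densities $p_\theta(x)=\exp(\langle\theta,F(x)\rangle-\mathcal L(\theta))$ on a standard Borel space, with $\Theta\subset\mathbb R^d$ open and $\nabla^2\mathcal L\succ0$. The *size* of a change from $\theta$ to $\theta'$ is the Bregman divergence $\mathcal B(\theta,\theta')=\mathrm{KL}(p_{\theta'},p_\theta)$. The *Gaussian family* is $\{\mathcal N(\theta,\mathrm{Id}):\theta\in\mathbb R^d\}$, for which $\mathcal B(\theta,\theta')=|\theta-\theta'|^2/2$.

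Throughout, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^d$. The median of $\chi^2_d$ exceeds $d-2/3$ (Chen and Rubin, 1986), so
$$\mathbb P(|Z|^2>d-1)>1/2.\tag{1}$$

**Detectors.** Fix $\nu,m\ge1$ and $T=\nu+m$. Under $\mathbb P_{\theta,\theta'}$ the observations are independent, with law $p_\theta$ on the block $I_1=[1,\nu]$ and $p_{\theta'}$ on the block $I_2=[\nu+1,T]$.

A *window* is a nonempty integer interval $I\subset[1,T]$. It carries a confidence set $\Theta_I$, computed from $(X_i)_{i\in I}$, with Borel graph and error
$$\alpha_I=\sup_\theta\mathbb P_{\theta,\theta}(\theta\notin\Theta_I).$$
An unused window has $\Theta_I=\Theta$. We consider three alarm events, all universally measurable:
$$\begin{aligned}
E_{\rm split}&=\{\Theta_{I_1}\cap\Theta_{I_2}=\emptyset\},\\
E_{\rm pair}&=\{\Theta_I\cap\Theta_J=\emptyset\text{ for some disjoint windows }I,J\},\\
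E_{\rm all}&=\{\textstyle\bigcap_I\Theta_I=\emptyset\}.
\end{aligned}$$
The first describes a test that knows the change point. The second occurs whenever the regularized GLR test has stopped by time $T$. The third also allows running intersections, as in the detectors of Shekhar and Ramdas.

**Coupling properties.** The inequality $\mathbb P_{\theta,\theta}(E_{\rm split})\le\alpha_{I_1}+\alpha_{I_2}$ remains true if the two blocks are made dependent. A change that can be imitated by such dependence therefore goes unnoticed. The following shifts can be imitated.

**Definition 1 (Admissible shift).** A random vector $\Delta$ is *$\tau$-admissible* if there exist $G\sim\mathcal N(0,\tau^2\mathrm{Id})$ and a random matrix $0\preceq\Sigma\preceq\tau^2\mathrm{Id}$, possibly dependent on $G$, such that
$$\mathbb E\,e^{i\langle\xi,\Delta\rangle}=\mathbb E\,e^{i\langle\xi,G\rangle+\xi^\top\Sigma\xi/2}\qquad\text{for all }\xi\in\mathbb R^d.$$

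For example, $G$ itself is $\tau$-admissible, with $\Sigma=0$. If $\Delta$ is $\tau$-admissible, then $h\Delta$ is $h\tau$-admissible for $h\ge0$. Moreover, $\Delta$ is $\tau'$-admissible for every $\tau'\ge\tau$: add an independent Gaussian to $G$ and its covariance to $\Sigma$.

**Lemma 2 (Two-sample coupling).** Let $\sigma_1,\sigma_2>0$, and let $\Delta$ be $\tau$-admissible with $\tau^2=2\sigma_1\sigma_2$. There exist random vectors $Y_1,Y_2$ such that:

1. $Y_j\sim\mathcal N(0,\sigma_j^2\mathrm{Id})$ for $j=1,2$.
2. $Y_2-Y_1$ has the law of $\Delta+(\sigma_1^2+\sigma_2^2)^{1/2}Z$, with $Z$ independent of $\Delta$.
3. For each $h\in[0,1]$, there is a random vector $V$ such that both $(1-h)Y_1+hY_2\pm V$ have law $\mathcal N\big(0,((1-h)^2\sigma_1^2+h^2\sigma_2^2)\mathrm{Id}\big)$.

**Lemma 3 (Log-concave partitions).** Let $q_0,\dots,q_n$ be smooth, positive, log-concave functions on $\mathbb R^d$ that sum to one. Let $G\sim\mathcal N(0,\tau^2\mathrm{Id})$, and draw an index $\iota$ with $\mathbb P(\iota=j\mid G)=q_j(G)$. Then $\mathbb E[G\mid\iota]$ is $\tau$-admissible.

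Both lemmas are proved in Appendix A.

## 3 Lower Bounds for Disjoint Confidence Sets

### 3.1 A convex blind spot

The *power* of an event $E$ against a shift $\Delta$ is $\beta(\Delta)=\inf_\theta\mathbb P_{\theta,\theta+\Delta}(E)$.

**Theorem 4 (Main result: convex blind spot).** In the Gaussian family, consider any of the following cases.

- **(a)** $E=E_{\rm split}$, the sets are arbitrary, and $\varepsilon=\alpha_{I_1}+\alpha_{I_2}$.
- **(b)** $E=E_{\rm pair}$, each $\Theta_I$ is a function of the window mean $\bar X_I$, and $\varepsilon=\sum_{\{I,J\}\text{ disjoint}}(\alpha_I+\alpha_J)$.
- **(c)** $E=E_{\rm all}$, each $\Theta_I$ is convex and is a function of $\bar X_I$, and $\varepsilon=2\sum_I\alpha_I$.

Let $\tau^2=2/\sqrt{\nu m}$ and $G\sim\mathcal N(0,\tau^2\mathrm{Id})$. Then there is a convex function $\phi:\mathbb R^d\to[0,\infty)$ with
$$\beta\le\phi\qquad\text{and}\qquad\mathbb E\,\phi(G)\le\varepsilon.$$
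In particular, $\beta\le2\varepsilon$ on a convex set $K$ with $\mathbb P(G\in K)\ge1/2$, and
$$\inf\Big\{\mathbb P_{\theta,\theta'}(E):\ \mathcal B(\theta,\theta')\ge\frac{d-1}{\sqrt{\nu m}}\Big\}\le2\varepsilon.\tag{2}$$

Bregman confidence sets are functions of the sufficient statistic, as (b) and (c) require. Some restriction of this kind is necessary. A set that sees the order of its observations could run an arbitrary change test and return $\emptyset$ when that test rejects.

**Comparison with prior work.** Minimax testing bounds (Baraud, 2002) and change-of-measure bounds on the delay (for example, Saha and Ramdas, 2026) apply to all procedures, so they cannot separate disjoint tests from joint ones. For $\nu=m$, the minimax detectable size is of order $\sqrt d/m$, whereas (2) gives $(d-1)/m$. We know of no earlier lower bound that separates the two kinds of test over all choices of confidence sets.

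The proof borrows from the recent solution of Talagrand's convexity problem. Hua, Song and Tudose (2026) show that a vector dominated in convex order by a standard Gaussian is a sum of three standard Gaussians. We use their softmax coupling, and Song's (2026) combination of Caffarelli's theorem with Itô's formula. Extracting a large convex set by duality also appears in the former paper, where it is credited to Talagrand, and in Mazhar (2026). Two summands do not suffice in that problem (Talagrand, 1995). Lemma 2 shows that they do suffice, with a sharp constant, once the observation noise is included.

**Dependence on the error level.** If every $\alpha_I\le\delta$, counting windows gives $2\varepsilon\le T^4\delta$ in cases (b) and (c). These cases are thus informative when $\delta$ is polynomially small in $T$. Such a level changes a threshold of order $\log(T/\delta)$ only by a constant factor.

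For translation-equivariant sets, which include the Gaussian sets of Chowdhury et al., we can remove the factor $T^4$ at a logarithmic cost in the size of the change.

**Theorem 5 (Fixed level).** In the Gaussian family, let $\Theta_I=\bar X_I-A_I$ for deterministic Borel sets $A_I$. Suppose that $\mathbb P_{\theta,\theta}(\exists I:\theta\notin\Theta_I)\le\delta$, where $0<\delta<1/10$. Let $E=E_{\rm pair}$, or let $E=E_{\rm all}$ with all $A_I$ convex. Then some change satisfies
$$\mathcal B(\theta,\theta')\ge\frac{d-1}{44\sqrt{\nu m\log(T^4/\delta)}}\qquad\text{and}\qquad\mathbb P_{\theta,\theta'}(E)\le10\delta.$$

The proof is in Appendix B.

### 3.2 Specification to other families and classes of changes

The numbered statements below are proved in Appendix C.

**Generic exponential families.** The constant in (2) does not depend on the family.

**Theorem 6.** Fix an exponential family of dimension $d$. Let $\nu,m\to\infty$, with $\nu/m$ converging to a positive finite limit. For any confidence sets with $\alpha_{I_1}+\alpha_{I_2}\le\delta$,
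$$\limsup\ \inf\Big\{\mathbb P_{\theta,\theta'}(E_{\rm split}):\ \mathcal B(\theta,\theta')\ge\frac{d-1}{\sqrt{\nu m}}\Big\}\le2\delta.$$

**Categorical distributions.** Here, even changes of arbitrarily large size are missed.

**Proposition 7.** Consider the categorical family on $2k$ letters, with $T\le k$. For any confidence sets and any $\eta\in(0,1/2)$, there is a change with total variation $1-2\eta$ and size $(1-2\eta)\log\frac{1-\eta}{\eta}$ such that
$$\mathbb P_{\theta,\theta'}(E_{\rm split})\le\alpha_{I_1}+\alpha_{I_2}+2T\eta.$$

By contrast, a joint test detects every change of total variation at least $1/2$ from $O(k^{2/3})$ observations per block (Chan et al., 2014).

**Arbitrary classes of Gaussian changes.** For $\mathcal D\subset\mathbb R^d$, define
$$\ell(\mathcal D)=\inf\{\mathbb E\|Z\|:\ \|\cdot\|\text{ is a seminorm with }\|\Delta\|\ge1\text{ for all }\Delta\in\mathcal D\}.$$

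**Corollary 8.** Say that $\mathcal D$ is detectable if there are sets with $\alpha_{I_1}+\alpha_{I_2}\le1/8$ for which $E_{\rm split}$ has power at least $1/2$ on $\mathcal D$. Detectability requires $\sqrt{\nu m}\ge\ell(\mathcal D)^2/2$, and it holds when $\min(\nu,m)>2^{12}\ell(\mathcal D)^2$.

For balanced samples, testing by disjointness is therefore as hard as *estimating* the mean in the best seminorm that makes all the changes large. Nonconvex sets gain at most a constant factor, for every class $\mathcal D$.

**Sparse changes.** Let $\Delta$ be the conditional mean of $G$ given the positions and signs of its $k$ largest coordinates in absolute value. Then $\Delta$ is $k$-sparse with nonzero entries $\pm\tau\mu$, where $\mu\asymp\sqrt{\log(ed/k)}$ is the expected average of the $k$ largest absolute coordinates of $Z$.

By Jensen's inequality, $\mathbb E\beta(\Delta)\le\mathbb E\phi(G)\le\varepsilon$. In all three cases of Theorem 4, some $k$-sparse change of size $\asymp k\log(ed/k)/\sqrt{\nu m}$ thus has power at most $\varepsilon$. For $\nu=m$, this is the sparse estimation rate.

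### 3.3 Proof of Theorem 4

**Step 1. Removing a common translation.** Let $W,W'$ be finite random sequences in $\mathbb R^d$ such that $(W_i-W_1)_i$ and $(W_i'-W_1')_i$ have the same law. Let $\Xi\sim\mathcal N(0,R^2\mathrm{Id})$ be independent of both, and add it to every term. Then
$$\mathrm{TV}(\Xi+W,\ \Xi+W')\longrightarrow0\qquad(R\to\infty).\tag{3}$$
Indeed, conditioning on $W$ shows that the law of $\Xi+W$ is within $\mathbb E\min(1,|W_1|/R)$ of that of $(\Xi+W_i-W_1)_i$. The same holds for $W'$.

**Step 2. Admissible shifts are missed.** We claim that every finite-valued $\tau$-admissible $\Delta$ satisfies
$$\mathbb E\,\beta(\Delta)\le\varepsilon.\tag{4}$$
Take $(Z_i)$ independent of $\Delta$, and put $W_i=Z_i+\Delta\mathbf 1_{i>\nu}$. For every $R$ we have $\mathbb E\beta(\Delta)\le\mathbb P(\Xi+W\in E)$. Write $h_I=|I\cap I_2|/|I|$.

*Case (a).* Apply Lemma 2 with $\sigma_j=|I_j|^{-1/2}$, independently of $(Z_i)$, and set
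$$W_i'=Y_j+Z_i-\bar Z_{I_j}\qquad(i\in I_j).$$
Gaussian block means are independent of the residuals. By part 2 of the lemma, $W$ and $W'$ therefore have equally distributed differences. By part 1, each block of $W'$ is an i.i.d. standard Gaussian sample. Hence the two sets computed from $\Xi+W'$ both contain $\Xi$ with probability at least $1-\varepsilon$. Now (3) gives (4).

*Case (b).* Let $I$ precede $J$, and put $h=h_J-h_I\in[0,1]$. Since $h^4\le h\le h_J(1-h_I)$,
$$h^4|I||J|\le(1-h_I)|I|\cdot h_J|J|\le\nu m.$$
Thus $h^2\tau^2\le2/\sqrt{|I||J|}$, and Lemma 2 applies to $h\Delta$ with $\sigma_1=|I|^{-1/2}$ and $\sigma_2=|J|^{-1/2}$. The resulting $Y_2-Y_1$ has the law of $\bar W_J-\bar W_I$.

Apply (3) to the pairs $(\bar W_I,\bar W_J)$ and $(Y_1,Y_2)$. On the data $\Xi+W$, the sets $\Theta_I$ and $\Theta_J$ are then disjoint with probability at most $\alpha_I+\alpha_J+o(1)$. Summing over pairs gives (4).

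*Case (c).* Take $W'$ as in case (a), and fix a window $I$. Its mean $\bar W_I'$ is $(1-h_I)Y_1+h_IY_2$ plus an independent average of residuals. By part 3 of Lemma 2, there is $V$ such that both $\bar W_I'\pm V$ have the law of $\bar Z_I$.

By (3), each pair $(\Xi\mp V,\ \Xi+\bar W_I')$ is within $o(1)$ in total variation of $(\Xi,\ \Xi+\bar Z_I)$. So $\Theta_I(\Xi+\bar W_I')$ contains both $\Xi+V$ and $\Xi-V$ with probability at least $1-2\alpha_I-o(1)$. By convexity it then contains $\Xi$, which does not depend on $I$. A union bound and (3) give (4).

**Step 3. Duality and conclusion.** Fix points $v_1,\dots,v_n$ and $a>0$. For $b_1,\dots,b_n\in\mathbb R^d$, define
$$L_0=0,\qquad L_j(x)=a\beta(v_j)+\langle b_j,x-v_j\rangle,\qquad\Psi(b)=\mathbb E\log\sum_{j=0}^ne^{L_j(G)}.$$
The function $\Psi$ is differentiable. It is coercive, since $\Psi(b)\ge\mathbb E\langle b_j,G-v_j\rangle_+$ for each $j$ and $G$ has full support. At a minimizer, the log-concave functions $q_j=e^{L_j}/\sum_ke^{L_k}$ satisfy
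$$\mathbb E[q_j(G)(G-v_j)]=0\qquad(j\ge1).$$
The admissible shift $\mathbb E[G\mid\iota]$ of Lemma 3 therefore equals $v_j$ on $\{\iota=j\}$, for $j\ge1$. Using (4) and $\beta\ge0$,
$$\mathbb E\sum_jq_j(G)L_j(G)=a\sum_{j\ge1}\mathbb P(\iota=j)\,\beta(v_j)\le a\varepsilon.$$
Moreover,
$$\max_jL_j\le\log\sum_je^{L_j}=\sum_jq_jL_j-\sum_jq_j\log q_j\le\sum_jq_jL_j+\log(n+1).$$
Hence $\max_jL_j/a$ is nonnegative and convex, dominates $\beta$ at $v_1,\dots,v_n$, and has mean at most $\varepsilon+\log(n+1)/a$ under the law of $G$.

Now consider the nonnegative convex functions with $\mathbb E\phi(G)\le\varepsilon+1$. They are locally uniformly bounded, because $\phi(x)$ is at most the average of $\phi$ over the unit ball around $x$. They are therefore locally equi-Lipschitz, and by the Arzelà–Ascoli theorem and Fatou's lemma they form a compact set for locally uniform convergence.

We have shown that any finitely many of the closed constraints
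$$\phi(v)\ge\beta(v)\quad(v\in\mathbb R^d),\qquad\mathbb E\phi(G)\le\varepsilon+1/k\quad(k\ge1)$$
can be met. So a single $\phi$ meets them all.

Finally, Markov's inequality gives $\mathbb P(G\in K)\ge1/2$ for $K=\{\phi\le2\varepsilon\}$. By (1), $K$ contains a point with $|\Delta|^2>(d-1)\tau^2$. This proves (2). ∎

## 4 Application: Generalized Likelihood Ratio Tests and Detection Delay

We now show that (2) is sharp, and that it fails once three nonconvex sets are allowed. We work in the Gaussian family with an unbounded horizon. Set
$$x_t=\log(4t^3/\delta),\qquad u_t=2\sqrt{dx_t}+2x_t,\qquad D_I(\theta)=2|I|\,\mathcal B(\theta,\bar X_I).$$
For a window $I$ ending at $t$, define its *ball* $\{\theta:D_I(\theta)\le d+u_t\}$ and its *shell* $\{\theta:|D_I(\theta)-d|\le u_t\}$.

The *two-ball test* stops when the balls of $[1,s]$ and $[s+1,t]$ are disjoint for some $1\le s<t$. The *three-shell test* stops when the shells of $[1,s]$, $[s+1,t]$ and $[1,t]$ have no common point.

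**Theorem 9 (Two balls and three shells).** Each system of sets covers the parameter simultaneously over all windows with probability at least $1-\delta$. Both tests thus have false alarm probability at most $\delta$. Under $\mathbb P_{\theta,\theta'}$, they stop by time $T$ with probability at least $1-\delta$ provided that, respectively,
$$\begin{aligned}
\mathcal B(\theta,\theta')&\ge\frac d{\sqrt{\nu m}}+5u_T\Big(\frac1\nu+\frac1m\Big)&&\text{(two balls)},\\
\mathcal B(\theta,\theta')&\ge5u_T\Big(\frac1\nu+\frac1m\Big)&&\text{(three shells)}.
\end{aligned}$$

The proof is in Appendix D. The shells succeed because of the Bregman identity
$$D_{I_1}(\theta)+D_{I_2}(\theta)-D_{[1,T]}(\theta)=\frac{\nu m}T|\bar X_{I_1}-\bar X_{I_2}|^2=:Q.\tag{5}$$
The right-hand side is twice the GLR statistic and does not involve $\theta$. The third shell bounds the pooled deviation from *below*, which turns three separate statements into a joint one.

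**Sharpness.** When $x_T\max(\nu/m,m/\nu)=o(d)$, the two-ball threshold is $(1+o(1))d/\sqrt{\nu m}$. It matches (2), so the constant $2$ in $\tau^2$ cannot be increased. When $x_T\le d$, the three-shell threshold is within $O(\sqrt{x_T})$ of the minimax rate.

**Detection delay.** Consider a detector covered by case (b) or (c), with all errors at most $\delta$. By (2), its worst-case probability of detecting a change of size at least $b$ within $m$ steps is at most $T^4\delta$ whenever
$$m\le\frac{(d-1)^2}{\nu b^2}.$$
For example, take $b=1$, $\delta=d^{-7}$, $\nu=\lceil60\sqrt{d\log d}\rceil$ and $d$ large.

- We have $x_{2\nu}=(8.5+o(1))\log d$, so $10u_{2\nu}\le\nu$. With probability at least $1-\delta$, the three-shell test has delay at most $\nu\asymp\sqrt{d\log d}$.
- After $m=\lfloor(d-1)^2/\nu\rfloor\asymp d^{3/2}/\sqrt{\log d}$ post-change observations, every detector in (b) or (c) still has worst-case detection probability at most $1/d$.

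The delays differ by a factor of order at least $d/\log d$. The regularized GLR test falls under case (b), and it remains there however its concentration inequalities are sharpened.

## 5 Conclusion

Better confidence sets can bring the regularized GLR test down to changes of size $d/\sqrt{\nu m}$ in the regime above, and no further. The joint approach suggested by Chowdhury et al. can therefore gain a polynomial factor in the dimension, and in the Gaussian family three shells already realize that gain. Two questions remain open here. One is whether the factor $T^4$ can be removed for non-equivariant sets. The other is whether the sequential bounds hold nonasymptotically beyond the Gaussian family.

## Appendix A Proofs of the Coupling Properties

**Proof of Lemma 2.** Put $s^2=\sigma_1^2+\sigma_2^2$ and $a_j=\sigma_j/(\sigma_1+\sigma_2)$, so that $s^2+\tau^2=(\sigma_1+\sigma_2)^2$. Given $(G,\Sigma)$, let $(Y_1,Y_2)$ be Gaussian with mean $(-a_1G,a_2G)$ and
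$$\mathrm{Cov}(Y_j)=a_j^2s^2\mathrm{Id},\qquad\mathrm{Cov}(Y_1,Y_2)=\tfrac12\Sigma-a_1a_2s^2\mathrm{Id}.$$
Diagonalizing $\Sigma$ shows that this is a valid covariance when $0\preceq\Sigma\preceq4a_1a_2s^2\mathrm{Id}$. That condition holds because
$$4a_1a_2s^2=\frac{2s^2}{(\sigma_1+\sigma_2)^2}\,\tau^2\ge\tau^2.$$

The conditional covariance of $Y_j$ is deterministic. So $Y_j$ is Gaussian with variance $a_j^2(s^2+\tau^2)=\sigma_j^2$, which is part 1.

The difference $Y_2-Y_1$ has conditional mean $G$ and conditional covariance $s^2\mathrm{Id}-\Sigma$. By Definition 1, its characteristic function is $e^{-s^2|\xi|^2/2}\,\mathbb Ee^{i\langle\xi,\Delta\rangle}$, which is part 2.

Finally, put $\kappa=ha_2-(1-h)a_1$. The vector $(1-h)Y_1+hY_2$ has conditional mean $\kappa G$ and conditional covariance $\kappa^2s^2\mathrm{Id}+h(1-h)\Sigma$. Take $V$ conditionally independent of $(Y_1,Y_2)$, with law $\mathcal N(0,h(1-h)(\tau^2\mathrm{Id}-\Sigma))$. Adding $\pm V$ makes the conditional covariance deterministic. The sum is thus centered Gaussian, with variance
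$$\kappa^2(s^2+\tau^2)+h(1-h)\tau^2=(1-h)^2\sigma_1^2+h^2\sigma_2^2.\qquad∎$$

**Proof of Lemma 3.** Caffarelli's (2000) theorem states that a law with log-concave density relative to $\mathcal N(0,\tau^2\mathrm{Id})$ is the image of $\mathcal N(0,\mathrm{Id})$ under a $\tau$-Lipschitz map. Let $f_j$ be such a map for the law of $G$ given $\iota=j$.

Realize $G=f_\iota(\omega_1)$, where $\omega$ is a Brownian motion independent of $\iota$. With $P_t$ the heat semigroup, Itô's formula gives
$$G=\mathbb E[G\mid\iota]+M_1,\qquad M_t=\int_0^t\Gamma_r\,d\omega_r,\qquad\Gamma_r=\nabla P_{1-r}f_\iota(\omega_r).$$
Since $\|\Gamma_r\|_{\rm op}\le\tau$, the matrices $\Sigma_t=\int_0^t\Gamma_r\Gamma_r^\top dr$ satisfy $0\preceq\Sigma_t\preceq\tau^2\mathrm{Id}$ for $t\le1$. Given $\iota$, the process $\exp(i\langle\xi,M_t\rangle+\xi^\top\Sigma_t\xi/2)$ is a bounded local martingale, so it has mean one. This is Definition 1 with $\Sigma=\Sigma_1$. ∎

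## Appendix B Proof of Theorem 5

**Step 1. The change as a perturbation of the noise.** Put $\Lambda=\log(T^4/\delta)$ and $\rho^2=1/(22\sqrt{\nu m\Lambda})$. We show that the alarm probability, averaged over shifts $\Delta\sim\mathcal N(0,\rho^2\mathrm{Id})$, is at most $5\delta$. By (1), this proves the theorem.

Let $S$ be the shorter block, $S'$ the other block, and $k=|S|$. By equivariance and the symmetry of $\Delta$, we may apply the shift to $S$. For $v\in\mathbb R^{2T}$, write $Z(v)=\sum_{i\le2T}v_iZ_i$, and let $e_I=\mathbf 1_I/|I|$.

Define $\kappa>0$ by $(1+\kappa)^2=1+k\rho^2$, and set $u=\kappa e_S$. Comparing covariances shows that
$$X_i=Z_i+\mathbf 1_{i\in S}\,Z(u)$$
has the averaged law of the data. Thus $\bar X_I=Z(e_I+h_Iu)$, where now $h_I=|I\cap S|/|I|$. Since $\kappa\le k\rho^2/2$ and $Tk\le2\nu m$, the norm $\eta=|u|$ satisfies
$$2T\eta^2\le\nu m\rho^4=\frac1{484\Lambda}.\tag{6}$$

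**Step 2. Smoothed coverage is stable.** Let $o=e_{[1,2T]}$ and $y_I=e_I-o$. Then $y_I\perp o$, and $|y_I|^2=1/|I|-1/(2T)\ge100\eta^2$ by (6). Define
$$f_I(x)=\mathbb P(x+Z(o)\in A_I).$$
This function is smooth and $\sqrt{T/\pi}$-Lipschitz, since $Z(o)\sim\mathcal N(0,\mathrm{Id}/(2T))$.

The vector $Z(o)$ is independent of $(Z(y_I))_I$. Apply Markov's inequality to the conditional probability, given $(Z(y_I))_I$, that $Z(e_I)\notin A_I$ for some $I$. With probability at least $1-4\delta$,
$$f_I(Z(y_I))\ge3/4\qquad\text{for all }I.\tag{7}$$

Call a deterministic vector $y$ a *neighbor* of $y_I$ if $|y|=|y_I|$ and $|y-y_I|\le6\eta$. We use the Maurey–Pisier rotation argument (Pisier, 1986). Join the two vectors by a constant-speed great-circle arc $y(t)$, $t\in[0,1]$, of length $l\le3\pi\eta$. Then $Z(\dot y(t))\sim\mathcal N(0,l^2\mathrm{Id})$ is independent of $Z(y(t))$. Integrating the derivative of $f_I(Z(y(t)))$ and applying Jensen's inequality gives
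$$\mathbb E\exp\big(\lambda[f_I(Z(y_I))-f_I(Z(y))]\big)\le\exp\Big(\frac{\lambda^2l^2T}{2\pi}\Big).$$
By Chernoff's bound and (6), the bracket is at least $1/4$ with probability at most $\exp(-1/(288\pi T\eta^2))\le\delta/T^4$.

Combining this with (7), for any fixed list of at most $T^4$ neighbors, with probability at least $1-5\delta$,
$$f_I(Z(y))>1/2\qquad\text{for every listed neighbor }y\text{ of }y_I.\tag{8}$$

**Step 3. Constructing neighbors.** Let $I,J$ be disjoint and $|v|\le\eta$. We claim that some $w\in\mathrm{span}(y_I,y_J)$ satisfies
$$|w|\le2\eta,\qquad|y_I+v+w|=|y_I|,\qquad|y_J+w|=|y_J|.\tag{9}$$
Let $\hat y_I,\hat y_J$ be the corresponding unit vectors. Since $|I|+|J|\le T$,
$$|\langle\hat y_I,\hat y_J\rangle|=\big[(2T/|I|-1)(2T/|J|-1)\big]^{-1/2}\le1/3.$$
Map $w$ to the vector $w'$ of the span defined by
$$\langle\hat y_I,w'\rangle=-\langle\hat y_I,v\rangle-\frac{|v+w|^2}{2|y_I|},\qquad\langle\hat y_J,w'\rangle=-\frac{|w|^2}{2|y_J|}.$$
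If $|w|\le2\eta$, then $|w'|^2\le\frac32(1.45^2+0.2^2)\eta^2<4\eta^2$. Brouwer's theorem gives a fixed point, which satisfies (9).

**Step 4. Pairs of sets.** For each disjoint pair, apply (9) with $v=(h_I-h_J)u$, and list the neighbors $y=y_I+v+w$ and $y'=y_J+w$. They satisfy $\bar X_I-Z(y)=\bar X_J-Z(y')$.

On the event (8), some $\zeta$ has both $Z(y)+\zeta\in A_I$ and $Z(y')+\zeta\in A_J$. The point $\bar X_I-Z(y)-\zeta$ then lies in $\Theta_I\cap\Theta_J$. So $E_{\rm pair}$ does not occur.

**Step 5. Convex sets.** Apply (9) once, with $(I,J,v)=(S,S',u)$, and put $z_I=y_I+h_Iu+w$ for every window. Since $u$ and $w$ are constant on each block, $|z_I|^2-|y_I|^2=P(h_I)$, where
$$P(h)=2\langle hy_S+(1-h)y_{S'},\,hu+w\rangle+|hu+w|^2.$$
This quadratic vanishes at $0$ and $1$ and has leading coefficient $2\kappa/k+\eta^2>0$. Hence $|z_I|\le|y_I|$. Since $|z_I-y_I|\le3\eta$, the vector $z_I'=z_I|y_I|/|z_I|$ is a neighbor of $y_I$. List these neighbors.

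If $A_I$ is convex and $f_I(x)>1/2$, then $x\pm\zeta\in A_I$ for some $\zeta$, so $x\in A_I$. On the event (8), this gives $Z(z_I')\in A_I$. The same symmetry argument gives $0\in A_I$, because $\mathbb P(\bar Z_I\in A_I)>1/2$. By convexity, $Z(z_I)\in A_I$.

Since $Z(z_I)=\bar X_I-Z(o-w)$, the point $Z(o-w)$ belongs to every $\Theta_I$. So $E_{\rm all}$ does not occur. ∎

## Appendix C Other Families and Classes of Changes

**Proof of Theorem 6.** Write $\nu/T\to\sigma_1^{-2}$, $m/T\to\sigma_2^{-2}$ and $\tau^2=2\sigma_1\sigma_2$. Fix $\theta_0\in\Theta$, and put $\theta_T(\mu)=\theta_0+(T\nabla^2\mathcal L(\theta_0))^{-1/2}\mu$. Taylor's formula gives
$$\sqrt{\nu m}\;\mathcal B(\theta_T(\mu),\theta_T(\mu'))\longrightarrow|\mu-\mu'|^2/\tau^2.\tag{10}$$
The family is locally asymptotically normal. On finite parameter sets, this implies convergence in Le Cam distance (Le Cam and Yang, 2000). That is, for each finite $H\subset\mathbb R^d$ there are Markov kernels $K_{j,T}$ with
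$$\max_{\mu\in H}\mathrm{TV}\big(K_{j,T}\,\mathcal N(\mu,\sigma_j^2\mathrm{Id}),\ p_{\theta_T(\mu)}^{\otimes|I_j|}\big)\longrightarrow0\qquad(j=1,2).$$

Fix $\eta>0$. Take $\Delta\sim\mathcal N(0,\tau^2\mathrm{Id})$, and $(Y_1,Y_2)$ from Lemma 2. By (3), we can choose $R$ so that
$$U=(\Xi+\sigma_1Z_1,\ \Xi+\Delta+\sigma_2Z_2)\qquad\text{and}\qquad U'=(\Xi+Y_1,\ \Xi+Y_2)$$
are within $\eta$ in total variation. Next, choose a rounding map $[\cdot]$ onto a finite set $H$, fine enough that the following hold:

- Both $\mathbb E|[\Xi]-\Xi|$ and $\mathbb E|[\Xi+\Delta]-\Xi-\Delta|$ are at most $\eta\min(\sigma_1,\sigma_2)$.
- With probability at least $1/2$, $|[\Xi+\Delta]-[\Xi]|^2>(d-1)\tau^2$. This is possible by (1).

Apply the two kernels independently to the components of $U'$. Given $\Xi$, each resulting block is within $\eta+o(1)$, in expected total variation, of a sample with parameter $\theta_T([\Xi])$. The alarm probability is thus at most $\delta+2\eta+o(1)$.

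Replacing $U'$ by $U$ costs $\eta$, and rounding its two means costs $2\eta$. Therefore
$$\mathbb E\,\mathbb P_{\theta_T([\Xi]),\,\theta_T([\Xi+\Delta])}(E_{\rm split})\le\delta+5\eta+o(1).$$
By (10) and the finiteness of $H$, at least half of this mixture eventually consists of changes of size at least $(d-1)/\sqrt{\nu m}$. Letting $\eta\to0$ concludes the proof. ∎

**Proof of Proposition 7.** Let $S$ be a uniformly random $k$-subset of the alphabet. Draw the first block uniformly from $S$ and the second uniformly from $S^c$. Since $T\le k$, we can then draw $S^*$ uniformly among the $k$-subsets that contain all the observations.

The construction is invariant under relabeling the alphabet. Given either block alone, $S^*$ is therefore uniform among the $k$-subsets containing that block. It follows that each block, conditionally on $S^*$, is an i.i.d. uniform sample from $S^*$.

Let $p_S=(1-\eta)\mathrm{Unif}(S)+\eta\,\mathrm{Unif}(S^c)$, which is within $\eta$ of $\mathrm{Unif}(S)$ in total variation. Both confidence sets contain the parameter of $p_{S^*}$, except with probability at most $\alpha_{I_1}+\alpha_{I_2}+T\eta$. Replacing the two sampling laws by $p_S$ and $p_{S^c}$ costs a further $T\eta$. Some fixed $S$ does at least as well as this average. ∎

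**Proof of Corollary 8.** Suppose that $\mathcal D$ is detectable. Take $\phi$ from Theorem 4(a), and put $\psi(x)=\phi(x)+\phi(-x)$. Then $\psi\ge1/2$ on $\mathcal D$, and $\psi(0)\le\mathbb E\psi(G)\le1/4$.

The gauge $\|\cdot\|$ of $\{\psi<1/2\}$ is thus a seminorm that is at least $1$ on $\mathcal D$. Convexity along rays gives $\psi(x)\ge\|x\|/4$ whenever $\|x\|\ge1$. Hence
$$\tau\,\ell(\mathcal D)\le\mathbb E\|G\|\le1+4\,\mathbb E\psi(G)\le2,$$
which is the first claim.

Conversely, choose a seminorm that is at least $1$ on $\mathcal D$ and has $64\,\mathbb E\|Z\|\le\sqrt{\min(\nu,m)}$. Let $\Theta_{I_j}=\{\theta:\|\theta-\bar X_{I_j}\|<1/4\}$. By Markov's inequality, each error is at most $1/16$. When both sets cover their own parameter, a common point would force $\|\Delta\|<1$. The power on $\mathcal D$ is therefore at least $7/8$. ∎

## Appendix D Proof of Theorem 9

We use Lemma 8.1 of Birgé (2001). For a chi-square variable with $d$ degrees of freedom and noncentrality $\lambda\ge0$, each of the events
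$$\chi^2_d(\lambda)\ge d+\lambda+2\sqrt{(d+2\lambda)x}+2x,\qquad\chi^2_d(\lambda)\le d+\lambda-2\sqrt{(d+2\lambda)x}$$
has probability at most $e^{-x}$.

**Step 1. Coverage.** Without a change, $D_I(\theta)\sim\chi_d^2$. There are $t$ windows ending at $t$. The probability that some shell misses $\theta$ is thus at most $\sum_t2te^{-x_t}=\pi^2\delta/12\le\delta$. Each ball contains the corresponding shell.

**Step 2. A sufficient condition for an alarm.** Write $u=u_T$ and $x=x_T$, and recall $Q$ from (5). The balls of $I_1$ and $I_2$ are disjoint if
$$Q>(d+u)\big(1+2\sqrt{\nu m}/T\big).$$
By (5), a common point of the three shells forces $Q\le d+3u$. Both tests therefore stop by time $T$ if $Q>(1+r)d+3u$, where $r=2\sqrt{\nu m}/T\le1$ for balls and $r=0$ for shells.

**Step 3. Power.** Under the change, $Q\sim\chi_d^2(\lambda)$ with $\lambda=2\nu m\,\mathcal B(\theta,\theta')/T$. In both cases, the hypothesis says that $\lambda\ge\lambda_0:=rd+10u$. By stochastic monotonicity, we may take $\lambda=\lambda_0$. Since $4dx\le u^2$ and $2x\le u$,
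$$4(d+2\lambda_0)x\le12dx+80ux\le43u^2<(7u)^2.$$
With probability at least $1-e^{-x}\ge1-\delta$, we obtain $Q>d+\lambda_0-7u=(1+r)d+3u$. ∎
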